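# A 1/L Gap Threshold for BQP-Hardness in Predicting Ground State Properties of Fixed Lattice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-range, possibly frustrated Hamiltonians in $D$ dimensions that are given by one size-independent rule with local parameters, and that have a product ground state at parameter zero. Let $\Delta_L$ be the smallest gap at linear size $L$ over all parameter profiles whose spatial variation is at most a fixed $\kappa>0$.

If $L\Delta_L/\log L\to\infty$, all of these ground states are prepared in constant time by a quasi-local interaction. Local observables can then be computed or learnt classically at a cost independent of $L$. This cost is quasi-polynomial in the inverse accuracy when $\Delta_L\ge L^{-z}$ with $z<1$. If the gap hypothesis also survives small finite-range perturbations, the gap does not close at all. For strictly uniform parameters on a torus, the same conclusions hold when $\Delta_L\ge L^{-z}$ with $z<1/(D+2)$.

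Conversely, we construct a two-dimensional model with open boundaries and $\Delta_L=\Theta(1/L)$ in which predicting a single-site observable to inverse-polynomial accuracy is BQP-complete.

## I. INTRODUCTION

Predicting ground state properties is among the most anticipated uses of a quantum computer, so it matters where classical methods stop working. With a constant spectral gap, classical learners predict local observables to constant accuracy efficiently [1–3]. With an inverse-polynomial gap, the task can encode arbitrary quantum computations [4]. Bandyopadhyay, Molteni, McMahon and Dunjko [5] entered the region in between. They gave a quantum learner for inverse-polylogarithmic gaps and argued for a super-polynomial advantage there, as a first step towards learning across several phases. A material, however, is described by one local rule that does not change with the size of the sample. This raises a basic question: how fast must the gap of a fixed model close before anything new can happen?

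In this work we show that, for models with site-dependent parameters connected to a product state, the answer is $1/L$ up to a logarithm.

- If the gap closes more slowly than $\log L/L$, the ground states never leave the constant-gap phase of the product state (Theorem 1). Their local properties are classically predictable (Corollary 1).
- If that slow gap is robust to small finite-range perturbations, it is actually a constant gap (Theorem 2).
- At gap $\Theta(1/L)$, prediction to inverse-polynomial accuracy can be BQP-complete (Theorem 3).

The gap hypotheses must hold for all large sizes and throughout the parameter region. The separation of Ref. [5] is not contradicted, since its inputs are restricted in a size-dependent way to small circuits.

Statements of the form "a slowly closing gap does not close" are known for frustration-free Hamiltonians [6–9], where the threshold is $1/L^2$ up to logarithms. Those results need neither a reference state nor robustness, but they rely on frustration-freeness throughout. The recent proof of the Haldane gap and its extensions [10, 11] treat frustrated systems, starting from estimates on partition functions. We know of no earlier gap dichotomy for frustrated systems at the scale $1/L$.

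Our proofs start from quasi-adiabatic continuation [12–14]. Applied directly, it gives a generator whose strength and range diverge as the gap closes. We use the gaps of all smaller systems to replace it by a generator with size-independent bounds. Two steps adapt ideas from the stability theory of topological order [15, 16]. The hardness result uses a Feynman–Kitaev clock [17, 18]. Such clocks have gaps of order $T^{-2}$ or less after $T$ steps; see Ref. [19] for a recent translation-invariant version. We couple the clock to a critical Ising chain, which supplies a gap of order $1/L$ for every program and every coupling strength.

## II. PROBLEM STATEMENT

Let $\Lambda_L=\{1,\dots,L\}^D$, with either open or periodic boundaries, and let $B(j,r)$ be the $\ell_\infty$ ball in $\Lambda_L$. Each site has a fixed finite dimension and carries a parameter $x_j\in[0,1]^q$. A *model* is a family

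$$H_L(x)=\sum_{j\in\Lambda_L}h_j(x_j),\tag{1}$$

where $h_j$ is a smooth Hermitian function supported on $B(j,R)$. Up to translation, $h_j$ is the same for all $j$ and $L$, except that on open boxes it may depend on the shape of $B(j,R)$. We always assume that the product state $|\mathbf 0\rangle=|0\cdots0\rangle$ is a ground state of $H_L(0)$. For algorithmic statements, we assume that the entries of $h_j$ are efficiently computable.

Fix $\kappa\in[0,1]$. Call $x$ *admissible* if $\|x_j-x_k\|_\infty\le\kappa$ for all $j,k$. Thus $\kappa=1$ allows independent couplings as in Refs. [1, 2], small $\kappa$ allows weak disorder, and $\kappa=0$ allows only uniform parameters. The admissible set is convex and contains $0$. Define

$$\Delta_L=\min_{x\text{ admissible}}\big(E_1(H_L(x))-E_0(H_L(x))\big),$$

with eigenvalues counted with multiplicity. When $\Delta_L>0$, write $\psi_L(x)$ for the ground state.

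**Problem 1** (Prediction in a fixed model). *Given an admissible $x$ and an observable $O$ on a ball $B(j,R)$ with $\|O\|\le1$, predict $f(x)=\langle\psi_L(x)|O|\psi_L(x)\rangle$ to accuracy $\epsilon$. In the learning version, samples $x$ from an arbitrary distribution are given with bounded unbiased estimates of $f(x)$, and the goal is mean squared error $O(\epsilon^2)$.*

**Definition.** A model is *slow* if one of the following holds.

- **(A)** $\kappa>0$ and $L\Delta_L/\log L\to\infty$.
- **(B)** $\kappa=0$ and $\Delta_L\ge L^{-z}$ for all large $L$, for some $z<1/(D+2)$.

Every inverse-polylogarithmic lower bound on $\Delta_L$ makes a model slow.

To measure locality, let $\mathbb E_{j,r}A$ be the partial expectation of $A$ in the state $|0\rangle$ on all sites outside $B(j,r)$. Set

$$|A|_{j,p}=\|A\|+\sup_{r\ge0}\,(1+r)^p\|A-\mathbb E_{j,r}A\|.$$

An *interaction* is a family $Z=(Z_j)$ of Hermitian operators, identified with its sum. Its norms are $\|Z\|_p=\max_j|Z_j|_{j,p}$. It is *uniformly quasi-local* if each $\|Z\|_p$ is bounded independently of $L$, $x$ and time. We write $\mathrm{negl}(r)$ for a quantity that is $O(r^{-p})$ for every $p$. Constants may depend on the model and on $\kappa$, but never on $L$ or $x$.

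We use three standard consequences of Lieb–Robinson bounds [20].

- **(L1)** There are $a_0,c>0$ with the following property. Let $V$ be supported on $B(j,\rho/2)$ and let $|t|\le a_0\rho$. Dropping the terms of $H_L(x)$ not supported in $B(j,\rho)$ changes $e^{iHt}Ve^{-iHt}$ by at most $\mathrm{poly}(\rho)e^{-c\rho}\|V\|$.
- **(L2)** Let $W$ be generated in unit time by terms $K_k(s)$ supported on $B(k,\rho)$, each of norm $O(\rho)$. Let $A$ be supported on $B(j,r)$, and let $\xi\ge C_1\rho^{D+2}$ for a large constant $C_1$. Dropping the terms not supported in $B(j,r+\xi)$ changes $W^\dagger AW$ and $WAW^\dagger$ by at most $\mathrm{poly}(r+\xi)e^{-c\xi/\rho}\|A\|$.
- **(L3)** Let $Z$ be uniformly quasi-local, and let $U$ be generated in at most unit time by a uniformly quasi-local interaction. For every $p$ there are $p'$ and $C$ such that $|[A,Z]|_{j,p}$, $|U^\dagger AU|_{j,p}$ and $|UAU^\dagger|_{j,p}$ are at most $C|A|_{j,p'}$.

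## III. STATE PREPARATION AND CLASSICAL LEARNING

Throughout this section the model is slow, $x$ is admissible, and all sizes and radii exceed a suitable constant. We first show that a large system looks locally like a small one. We then use this to make the adiabatic generator quasi-local.

### A. Local filters

For $H=H_L(x)$ with ground state $\psi$ and energy $E$, define the response to an operator $V$ as

$$\mathcal RV=-(H-E)^{-1}(1-|\psi\rangle\langle\psi|)V\psi .$$

Along a path of parameters, with the phase fixed by $\langle\psi|\dot\psi\rangle=0$, we have $\dot\psi=\sum_k\mathcal R\dot h_k$. Suppose that Hermitian operators $K_k$ satisfy $iK_k\psi\approx\mathcal R\dot h_k$. Then the solution of $\dot W=i\sum_kK_kW$ transports $\psi$, with norm error at most the integral of the summed errors. The following filter is standard [12, 13].

**Lemma 1.** *Let $H$ have gap at least $\gamma\in(0,1]$, let $\rho\ge1/\gamma$, and let $V$ be Hermitian and supported on $B(j,\rho/2)$. There is a Hermitian $K$ supported on $B(j,\rho)$ with*

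$$\|K\|\le C\rho\|V\|,\qquad\|iK\psi-\mathcal RV\|\le\mathrm{poly}(\rho)e^{-c\gamma\rho}\|V\| .$$

*Given $\rho$ and $\gamma$, the operator $K$ is linear in $V$ and depends, continuously, only on the terms of $H$ supported in $B(j,\rho)$.*

*Proof.* Put $t_0=a_0\rho$ and $\sigma^2=t_0/\gamma$, so that $\sigma=O(\rho)$. Let $w(t)\le e^{-t^2/2\sigma^2}$ be the probability that a centred Gaussian of variance $\sigma^2$ exceeds $t$ in absolute value. Integration by parts gives

$$\int_0^\infty w(t)\sin(\omega t)\,dt=\frac{1-e^{-\sigma^2\omega^2/2}}{\omega}.$$

With $V(t)=e^{iHt}Ve^{-iHt}$, set $\tilde K=\frac12\int_0^\infty w(t)\,(V(t)-V(-t))\,dt$. The identity above gives $\|i\tilde K\psi-\mathcal RV\|\le\gamma^{-1}e^{-\gamma t_0/2}\|V\|$.

To obtain $K$, cut the integral at $t_0$ and keep only the terms of $H$ supported in $B(j,\rho)$. The cut costs $O(\sigma e^{-\gamma t_0/2})\|V\|$, and (L1) bounds the other error. ∎

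### B. Comparing system sizes

For $\ell\le L$, the *window* of size $\ell$ at $j$ is defined as follows. Take a sub-box of side $\ell$ containing $j$, centred as well as the boundary allows. Keep its parameters and impose the same type of boundary conditions as before. The window is again an admissible system. Its geometry and terms agree with those of the original system within distance $\ell/8$ of $j$.

**Lemma 2.** *There is $c_0\in(0,1/8]$ such that the ground states of a system and of its window of size $\ell$ at $j$ have marginals on $B(j,c_0\ell)$ that differ by $\mathrm{negl}(\ell)$ in trace norm. If moreover $\Delta_L\ge L^{-z}$ for large $L$ with $z<1$, the difference is $O(e^{-\ell^\delta})$ for some $\delta>0$.*

*Proof.* It suffices to compare two systems, of sizes $\ell$ and $L\le2\ell$, that agree within distance $\ell/8$ of $j$. The general case follows by summing over windows of geometrically decreasing size. Let $\gamma=\min\{1,\Delta_\ell,\Delta_L\}$.

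*Case (A).* Suppose that the claim holds on $B(j,c\ell)$, with $c\le1/8$, for the uniform parameter $y$. Suppose also that in each system the set $\{x_k\}\cup\{y\}$ has diameter at most $\kappa$. We show that the claim holds for $x$ on $B(j,c\ell/4)$.

Move linearly from $y$ to $x$ in two stages, first on the sites of $B(j,c\ell/2)$ and then on the rest. All intermediate parameters are admissible. Apply Lemma 1 with $\rho=\lfloor c\ell/8\rfloor$. The total error is $\mathrm{poly}(\ell)e^{-c'\gamma\ell}$, which is $\mathrm{negl}(\ell)$ by (A).

In the first stage the transporting unitary is the same in both systems, and it is supported in $B(j,c\ell)$. In the second stage it acts trivially on $B(j,c\ell/4)$. This proves the step.

The claim is exact at $y=0$. Applying the step $\lceil1/\kappa\rceil$ times reaches the uniform parameter $y=x_j$, and one more application reaches $x$.

*Case (B).* Choose $z<z'<1/(D+2)$, and apply Lemma 1 along $s\mapsto sx$ with $\rho=\lceil\ell^{z'}\rceil$. Up to an error $\mathrm{poly}(\ell)e^{-c\ell^{z'-z}}$, both ground states have the form $W|\mathbf 0\rangle$, with generators that agree near $j$. Since $\rho^{D+2}=o(\ell)$, we may apply (L2) with $r=\xi=\ell/32$. This gives the claim with $c_0=1/32$.

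The second assertion follows from the explicit errors in both cases. ∎

We can now run Lemma 1 at a scale $r$ much smaller than $1/\Delta_L$. Put $m_0=\lceil1/c_0\rceil$ and

$$\gamma(r)=\min\big(\{1\}\cup\{\Delta_{L'}:r\le L'\le2m_0r\}\big).$$

Then $r\gamma(r)/\log r\to\infty$. Let $K_r(V)$ be the operator constructed in Lemma 1 with $\rho=r$ and $\gamma=\gamma(r)$. It is defined whatever the actual gap is.

**Lemma 3.** *For all $L\ge r$ and all Hermitian $V$ on $B(j,r/2)$, we have $\|iK_r(V)\psi_L-\mathcal RV\|\le\mathrm{negl}(r)\|V\|$.*

*Proof.* Take $\|V\|=1$. For $L\le2m_0r$ this is Lemma 1.

Otherwise, consider the window of size $2m_0r$ at $j$. Its gap is at least $\gamma(r)$ and at least $\gamma(2r)$. By Lemma 1, $K_{2r}-K_r$ maps its ground state to a vector of norm $\mathrm{negl}(r)$. The operator $(K_{2r}-K_r)^2$ is supported on $B(j,2r)$ and has norm $O(r^2)$. Lemma 2 therefore gives $\|(K_{2r}-K_r)\psi_L\|\le\mathrm{negl}(r)$.

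Double $r$ until $L\le2m_0r$, and sum the errors. ∎

### C. Local projectors

The differences $K_{2r}-K_r$ are small on the ground state, but they need not be small in operator norm. To pass from one to the other we need a form of local topological order [15, 16], which we derive from slowness. Put $b=D+3$.

**Lemma 4.** *For integers $r$ with $r^b\le L$, there is a projector $P_r$ on $B(j,r^b)$, continuous in $x$, such that*

$$\|(1-P_r)\psi_L\|\le\mathrm{negl}(r),\qquad\|AP_r\|\le\|A\psi_L\|+\mathrm{negl}(r)\|A\|$$

*for all $A$ supported on $B(j,r)$.*

*Proof.* Work in the window of size $\ell=r^b$ at $j$, which has $\mathrm{poly}(r)$ sites. Apply Lemma 3 along the straight path from $0$. Up to a phase and an error $\mathrm{negl}(r)$, the ground state of the window is $\psi_\ell=W|\mathbf 0\rangle$, where $W$ is generated by the terms $K_r(\dot h_k)$.

Put $\xi=\lceil C_1r^{D+2}\rceil$, and let $\Pi$ project onto $|0\cdots0\rangle$ on $B(j,r+\xi)$. Let $\tilde W$ be generated by the terms supported in $B(j,r+2\xi)$, and set $P_r=\tilde W\Pi\tilde W^\dagger$. By (L2), $\|P_r-W\Pi W^\dagger\|\le\mathrm{negl}(r)$. This gives the first bound for $\psi_\ell$.

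Also by (L2), $W^\dagger AW$ is within $\mathrm{negl}(r)\|A\|$ of an operator $A'$ supported on $B(j,r+\xi)$. Since $\Pi$ has rank one on that ball, up to errors of the same size we have

$$\|AP_r\|\approx\|A'\Pi\|=\|A'|\mathbf 0\rangle\|\approx\|A\psi_\ell\|.$$

Finally, $r+2\xi\le c_0\ell$. Lemma 2, applied to $1-P_r$ and $A^\dagger A$, transfers both bounds to $\psi_L$. ∎

### D. Constant-time preparation

**Lemma 5.** *For Hermitian $V$ on $B(j,r)$ there is a Hermitian $G(V)$ with $iG(V)\psi_L=\mathcal RV$ exactly. For fixed $j$ and $r$, it is linear in $V$ and continuous in $x$. For every $p$ there are $p'$ and $C$ such that*

$$|G(V)|_{j,p}\le C(1+r)^{p'}\|V\|.$$

*Proof.* Take $\|V\|=1$ and write $\psi=\psi_L$. For a vector $e$ with $\langle\psi|e\rangle$ real, the Hermitian operator

$$\Theta(e)=|e\rangle\langle\psi|+|\psi\rangle\langle e|-\langle\psi|e\rangle|\psi\rangle\langle\psi|$$

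maps $\psi$ to $e$ and has norm at most $3\|e\|$.

Let $\rho_0$ be the larger of $2r$ and a large integer constant, and put $\rho_{m+1}=\rho_m^b$. If $L<\rho_1$, take $G=\Theta(-i\mathcal RV)$. Its norm is at most $3/\Delta_L\le3L$, and the claim follows because $L$ is polynomially bounded in $r$.

Otherwise, let $n\ge1$ be the largest index with $\rho_n\le L$. Write $K^{(m)}=K_{\rho_m}(V)$ and $Q_m=1-P_{\rho_m}$. Starting from $A_0=K^{(0)}$, define for $m<n$

$$G_m=A_m-Q_mA_mQ_m,\qquad A_{m+1}=Q_mA_mQ_m+K^{(m+1)}-K^{(m)}.\tag{2}$$

By induction, $A_m$ is Hermitian, is supported on $B(j,\rho_m)$, and has norm $O(\rho_m)$. Moreover,

$$G_0+\dots+G_{n-1}+A_n=K^{(n)}.$$

Lemmas 3 and 4 give $\|A_{m+1}\psi\|\le\mathrm{negl}(\rho_m)$. Since $G_m=A_mP_{\rho_m}+P_{\rho_m}A_mQ_m$, Lemma 4 also gives

$$\|G_m\|\le2\|A_mP_{\rho_m}\|\le\mathrm{negl}(\rho_{m-1})\qquad(1\le m<n).$$

The support of $G_m$ has radius $\rho_{m+1}=\rho_{m-1}^{b^2}$. These terms therefore have a bounded sum in every norm $|\cdot|_{j,p}$. The term $G_0$ contributes a polynomial in $\rho_0$.

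The residual vector is

$$e=-i\mathcal RV-\sum_{m<n}G_m\psi=(-i\mathcal RV-K^{(n)}\psi)+A_n\psi .$$

Its overlap with $\psi$ is real. Its norm is $\mathrm{negl}(\rho_{n-1})$, which is $\mathrm{negl}(L)$ because $L<\rho_{n-1}^{b^2}$. Hence $G=\sum_{m<n}G_m+\Theta(e)$ has all the required properties. ∎

Let $n_j=1-|0\rangle\langle0|_j$.

**Theorem 1.** *Consider a slow model and a large $L$. Let $x(s)$, $s\in[0,1]$, be a $C^1$ path of admissible parameters whose coordinates move with bounded speed. There is a uniformly quasi-local interaction $G(s)$ whose evolution $\dot U=iGU$, $U(0)=1$, carries $\psi_L(x(0))$ to $\psi_L(x(s))$ up to a phase.*

*In particular, for the path $sx$, the state $\psi_L(sx)$ is the unique ground state of the uniformly quasi-local Hamiltonian*

$$N(s)=U(s)\sum_jn_j\,U(s)^\dagger,$$

*whose gap is exactly one.*

*Proof.* Take $G_j(s)=G(\dot h_j)$ from Lemma 5. Then $\dot\psi=i\sum_jG_j\psi$. The statement about $N(s)$ follows from (L3). ∎

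Thus a slow model cannot connect the product state to a different phase. Conversely, suppose that the ground states of a model are not preparable in this way. Then $\Delta_L=O(\log L/L)$ along an infinite sequence of sizes, however small $\kappa>0$ is.

### E. Classical learning

**Corollary 1.** *In a slow model, for every $p$,*

$$\|\nabla_{x_k}f\|\le C_p\,(1+\mathrm{dist}(j,k))^{-p}.\tag{3}$$

*A classical algorithm that knows the model solves Problem 1 in time $\exp(\epsilon^{-o(1)})$, independently of $L$. A classical learner that does not know the model solves the learning version at the same cost. If moreover $\Delta_L\ge L^{-z}$ for large $L$ with $z<1$, both costs are $\exp(\mathrm{polylog}(1/\epsilon))$.*

*Proof.* The derivative of $f$ in a coordinate of $x_k$ is $i\langle[O,G(\partial h_k)]\rangle$, so Lemma 5 gives (3).

By Lemma 2, $f$ is within $\epsilon$ of its value in a window of size $\ell=\epsilon^{-o(1)}$. Under the stronger hypothesis, $\ell=\mathrm{polylog}(1/\epsilon)$ suffices. The first algorithm diagonalises this window, or the whole system if that is smaller.

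For the learner, divide the $q\ell^D$ window coordinates into $M=(1/\epsilon)^{O(\ell^D)}$ cells of side $\epsilon$. By (3) applied to the window, $f$ varies by $O(\epsilon)$ on each cell. Predicting the average label in each cell has expected squared error $O(\epsilon^2+M/S)$ with $S$ samples [21]. ∎

## IV. ROBUST SLOW GAPS ARE CONSTANT

Theorem 1 concerns the ground state. The gap itself can still close slowly, as the following tiling example in the style of Ref. [22] shows.

Let each site of an open square be either blank or a tile, and penalise any blank next to a tile. Use diagonal penalties on the tiles to force row $y$ to display the binary expansion of $y$, with the sites up to its leading digit flagged. On the flagged sites of the top row, run a unary clock with a unit penalty on its initial state. The ground state is all blank. The first excitation is the valid tiling, with energy $\Theta(1/\log^2L)$.

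This competing state is fragile, since a small field favouring tiles makes it cross the ground state. We now show that every slowly closing gap is fragile.

Fix $r$. Let $v_{j,a}$ be the translates to $j$ of a Hermitian product basis of the operators on $[-r,r]^D$, omitting those that do not fit in the box. Call a model *robustly slow* if for every $r$ there is $t_r>0$ such that the enlarged model

$$h_j(x_j)+t_r\sum_a(u_{j,a}-u'_{j,a})\,v_{j,a}$$

is slow with the same $\kappa$. Here $u_{j,a},u'_{j,a}\in[0,1]$ are additional parameters. The numbers $t_r$ may decrease arbitrarily fast.

**Theorem 2.** *Consider a robustly slow model, and assume periodic boundaries if $\kappa=0$. Then $\liminf_{L\to\infty}\Delta_L>0$.*

Fix an admissible $x$. Write $H=H_L(x)$ and $\psi=\psi_L(x)$, and let $U=U(1)$ and $N=N(1)$ be as in Theorem 1. For a unit vector $\varphi$, put $\delta_\varphi(Z)=\langle Z\rangle_\varphi-\langle Z\rangle_\psi$.

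**Lemma 6.** *In a slow model there are $p$ and $C_2$ such that every eigenvector $\varphi$ of $H$ and every interaction $Z$ satisfy*

$$|\delta_\varphi(Z)|\le C_2\|Z\|_p\,\langle N\rangle_\varphi .$$

*Proof.* Split $Z_j$ into shells $Z_{j,r}=(\mathbb E_{j,r}-\mathbb E_{j,r-1})Z_j$, where $\mathbb E_{j,-1}=0$. They have norm $O((1+r)^{-p}\|Z\|_p)$. Put

$$\Gamma_j=\sum_rG(Z_{j,r}),\qquad Y_j=Z_j-\langle Z_j\rangle_\psi+i[H,\Gamma_j].$$

Since $i\Gamma_j\psi=\mathcal RZ_j$, we have $Y_j\psi=0$. Commutators with $H$ have zero expectation in $\varphi$, so $\delta_\varphi(Z)=\langle Y\rangle_\varphi$.

Let $\hat Y_j=U^\dagger Y_jU$. By Lemma 5 and (L3), $\|\hat Y\|_{D+2}\le C\|Z\|_p$ for large enough $p$. Each $\hat Y_j$ annihilates $|\mathbf 0\rangle$, and hence so does each of its shells. A shell is Hermitian and supported on $B(j,r)$, so

$$\pm\hat Y_{j,r}\le\|\hat Y_{j,r}\|\sum_{k\in B(j,r)}n_k .$$

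Summing over $j$ and $r$ gives $\pm\hat Y\le C_2\|Z\|_p\sum_kn_k$. Conjugating by $U$ finishes the proof. ∎

*Proof of Theorem 2.* Let $\varphi$ be a first excited state of $H$, with excitation energy $\Delta$. Since $\varphi\perp\psi$, we have $\delta_\varphi(N)=\langle N\rangle_\varphi\ge1$.

Put $V_j=\mathbb E_{j,r}N_j$. The norm $\|N\|_{p+1}$ is bounded, so $\|V-N\|_p=O(1/r)$. By Lemma 6 we can fix $r$, independently of $L$ and $x$, so that

$$\delta_\varphi(V)\ge\tfrac12\langle N\rangle_\varphi .\tag{4}$$

If $\kappa=0$, choose $\varphi$ to be a translation eigenvector and replace $V$ by its average over translations. This preserves (4).

The terms $V_j$ have range $r$ and norm at most one. So there is a constant $t_1>0$ such that $H-tV$, $0\le t\le t_1$, is an admissible path of the enlarged model. Theorem 1 for that model gives unitaries $W(t)$, with a uniformly quasi-local generator $\tilde G$, that carry $\psi$ to the ground state of $H-tV$. Thus $\psi$ is the ground state of $W(t)^\dagger(H-tV)W(t)$.

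Applying Duhamel's formula twice, together with (L3), gives

$$W(t)^\dagger(H-tV)W(t)=H-tV+i\Big[H,\int_0^t\tilde G\Big]+Z,\qquad\|Z\|_p\le C_3t^2 .$$

Apply $\delta_\varphi$ to both sides. The left side is nonnegative, and the commutator contributes zero. Lemma 6 and (4) give

$$0\le\Delta-\big(t/2-C_2C_3t^2\big)\langle N\rangle_\varphi .$$

Choose $t=\min\{t_1,1/(4C_2C_3)\}$. Then $\Delta\ge t/4$, and $t$ depends on neither $L$ nor $x$. ∎

## V. PROVABLE QUANTUM-CLASSICAL SEPARATION

We now show that Corollary 1 fails at gap $1/L$. The gap bound has to hold for every parameter value, including those that describe very long programs or very weak clock transitions.

**Theorem 3.** *There is a model on open two-dimensional boxes, with $\kappa=1$ and $\Delta_L=\Theta(1/L)$, for which the following hold.*

1. *Problem 1, for single-site observables and inverse-polynomial $\epsilon$, is BQP-complete as a promise problem.*
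2. *Unless $\mathrm{BQP}\subseteq\mathrm{P/poly}$, no classical learner running in time $\mathrm{poly}(L,1/\epsilon)$, with efficiently evaluable hypotheses, solves the learning version for all distributions. This holds even if the learner knows the model and receives classical shadows of the training states.*
3. *The locality estimate (3) fails, unconditionally.*

### A. The model

Take an $L\times L$ box with $L$ even. The terms below depend on the nearby boundary and on the parity of the coordinates. Grouping sites into $2\times2$ blocks removes the parity dependence and gives a model of the form (1).

Each site has a wire qubit, a clock qubit and a data qubit, and four parameters. Only the wire qubits of the bottom row are used. The others are pinned by on-site terms and will be ignored. With Pauli operators for the wire qubits $a=1,\dots,L$, and with $Z_{L+1}=1$, set

$$H_{\rm w}=\tfrac12\sum_{a=1}^L(1-Z_aZ_{a+1})-\tfrac12\sum_{a=2}^Lg_aX_a .$$

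We call wire qubit 1, at the corner, the *root*.

Order the sites as $v_1=(1,1),v_2,\dots,v_{L^2}$ by traversing the anti-diagonals in alternating directions. Consecutive sites are at distance one. Let $c_t$ and $d_t$ project the clock and data qubits at $v_t$ onto $|1\rangle$, and let $\sigma_t^\pm$ raise and lower the clock qubit. Put $c_0=(1-Z_1)/2$ and $c_{L^2+1}=0$.

The gate $U_t$ first swaps the data qubit at $v_t$ with the one directly below it, if there is one. It then applies $\mathcal G(\theta_t)$ to the data at $v_t$ and $v_{t-1}$. We set $U_1=1$. Here $\mathcal G$ is a fixed smooth curve of two-qubit unitaries. At rational points it passes through the identity, the bit flips and a universal gate set, in both orientations. Note that $U_t$ touches only sites $v_{t'}$ with $t'\le t$.

The clock Hamiltonian is

$$H_{\rm c}=2\lambda c_0+\sum_{t\ge1}\Big[c_t(1-c_{t-1})+(1-c_t)d_t+\tfrac{b_t}2\,c_{t-1}(1-c_{t+1})\big(1-\sigma_t^+U_t-\sigma_t^-U_t^\dagger\big)\Big].$$

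Every term in it is positive semidefinite. The full Hamiltonian is

$$H=H_{\rm w}+H_{\rm c}+V,\qquad V=\lambda(1-c_1)Y_1Z_2 .\tag{5}$$

The parameters are $g_a,b_t,\theta_t\in[0,1]$ and $\lambda\in[0,1/8]$, each attached to its own site. When all of them vanish, $|\mathbf 0\rangle$ is the ground state.

The clock can run only when the root is flipped, and flipping the root creates an excitation of the wire. This is what protects the gap.

### B. Spectral gap

For the analysis, promote $Z_{L+1}$ to a conserved qubit. The model is then the sector $Z_{L+1}=+1$. Define

$$\tau_a^z=Z_aZ_{a+1},\qquad\tau_a^x=X_{a+1}\cdots X_{L+1},\qquad F=X_1\cdots X_{L+1}.$$

These describe $L$ qubits $\tau_a$, and one further qubit with Pauli pair $(Z_1,F)$. We have $X_a=\tau^x_{a-1}\tau^x_a$ for $2\le a\le L$, and $Y_1Z_2=F\tau_1^y$.

Following Ref. [23], introduce the Majorana operators $\alpha_a=\tau_1^z\cdots\tau_{a-1}^z\tau_a^x$ and $\beta_a=\tau_1^z\cdots\tau_{a-1}^z\tau_a^y$. Then

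$$H_{\rm w}=\frac L2+\frac i2\sum_{a,a'}A_{aa'}\alpha_a\beta_{a'},\qquad V=\lambda(1-c_1)F\beta_1 .$$

Here $A_{aa}=1$, $A_{a,a-1}=-g_a$, and all other entries vanish. The entries of $A^{-1}$ lie in $[0,1]$, so every singular value of $A$ is at least $1/L$.

Write the singular value decomposition as $A=\sum_k\varepsilon_k\mathbf u_k\mathbf v_k^{\mathsf T}$, with $\varepsilon_1$ the smallest value. Put $\eta_k=\frac12(\mathbf u_k\cdot\alpha+i\,\mathbf v_k\cdot\beta)$. Then

$$H_{\rm w}=E_{\rm w}+\sum_k\varepsilon_k\eta_k^\dagger\eta_k,\qquad\{\eta_k,\beta_1\}=i\,\mathbf v_k(1)=i\,\varepsilon_k\mathbf u_k(1).\tag{6}$$

The last equality holds because the first row of $A$ is $(1,0,\dots,0)$. The factor $\varepsilon_k$ is the reason for our choice of $V$: soft modes couple weakly to the root.

The fermion vacuum $\Omega$ has $\prod_a\tau_a^z=1$, by continuity from $g=0$. So in the vacuum, $Z_1=Z_{L+1}$. Let $\Phi$ be the state consisting of $\Omega$, with the root, clock and data all zero. It lies in the physical sector and has energy $E_{\rm w}$. The lowest energy $E_0$ over both sectors therefore satisfies

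$$E_{\rm w}-\lambda\le E_0\le E_{\rm w}.$$

**Lemma 7.** *For all parameter values, the Hamiltonian (5) has a unique ground state and gap at least $1/(2L)$. The ground state has energy $E_0$, overlaps $\Phi$, and satisfies $\sum_k\langle\eta_k^\dagger\eta_k\rangle\le4\lambda^2$.*

*Proof.* We use a pull-through estimate, as in non-relativistic quantum field theory [24]. Let $\varphi$ be a unit eigenvector, in either sector, with energy $E<E_0+1/(2L)$.

The operator $Z_1\eta_k$ commutes with $H_{\rm c}$. Since $F$ anticommutes with $Z_1$, Eq. (6) gives

$$(H-E+\varepsilon_k)\,Z_1\eta_k\varphi=[V,Z_1\eta_k]\varphi=i\lambda\varepsilon_k\mathbf u_k(1)\,(1-c_1)FZ_1\varphi .$$

As $H-E+\varepsilon_k\ge\varepsilon_k/2$, we obtain $\|\eta_k\varphi\|\le2\lambda|\mathbf u_k(1)|$. Summing the squares gives

$$\sum_k\|\eta_k\varphi\|^2\le4\lambda^2 .\tag{7}$$

So the wire is in its vacuum with probability at least $1-4\lambda^2$.

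If $\varphi$ lies in the sector $Z_{L+1}=-1$, the root is then flipped with at least this probability. Hence

$$E\ge E_{\rm w}+2\lambda(1-4\lambda^2)-\lambda\ge E_{\rm w}.$$

It follows that $E_0$ is attained in the physical sector.

Now let $\varphi$ be physical. Then $\langle H_{\rm c}\rangle_\varphi\le E-E_{\rm w}+\lambda\le\lambda+1/(2L)$. When the root is zero, every nonzero configuration of clock and data incurs a diagonal penalty of at least one. Together with (7), this gives

$$|\langle\Phi|\varphi\rangle|^2\ge1-4\lambda^2-\lambda-\frac1{2L}>\frac12 .$$

Two orthogonal vectors cannot both satisfy this inequality. So exactly one physical eigenvalue lies below $E_0+1/(2L)$. ∎

Suppose now that all $g_a=1$. The lowest eigenvector of $AA^{\mathsf T}$ is $\mathbf u_1(a)\propto\cos\frac{(a-1/2)\pi}{2L+1}$, and its first entry is its largest. Thus

$$\frac1L\le\varepsilon_1=2\sin\frac{\pi}{4L+2}\le\frac{\pi}{2L+1},\qquad\mathbf v_1(1)=\varepsilon_1\mathbf u_1(1)\ge L^{-3/2}.\tag{8}$$

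If also $\lambda=0$ and all $b_t=0$, flipping the root and occupying this mode costs $\varepsilon_1$. Hence $\Delta_L=\Theta(1/L)$.

### C. Reading out a computation

Consider a nearest-neighbour circuit on a line of $n$ qubits with $m$ gates, whose output is its first qubit. The swaps in $U_t$ carry logical qubit $a$ up column $a$. Once all $n$ columns have been reached, the parameters $\theta_t$ can apply one chosen gate on each anti-diagonal. After $T=O((n+m)^2)$ steps, the output qubit can be made to sit at a site $v_T$ in the first column.

Choose

$$g_a=1,\qquad b_t=\mathbb 1[t\le T],\qquad L=64(T+1)^3,\qquad\lambda=L^{-2}.$$

Let $|\varnothing\rangle$ be the all-zero state of the root, clock and data. For $0\le t\le T$, let $|t\rangle$ have the root flipped, the first $t$ clock qubits set, and data $U_t\cdots U_1|0\cdots0\rangle$. The span of these states, tensored with the fermion space, is invariant under $H$ and contains $\Phi$. By Lemma 7 it contains the ground state, which we write as

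$$\psi=\phi_\varnothing\otimes|\varnothing\rangle+\sum_{t=0}^T\phi_t\otimes|t\rangle .$$

On the states $|t\rangle$, the operator $H_{\rm c}$ acts as $2\lambda+\mathcal L$, where $\mathcal L$ is half the Laplacian of the path $\{0,\dots,T\}$. The kernel of $\mathcal L$ is spanned by the uniform vector, and its gap is at least $2/(T+1)^2$.

Put $\zeta_t=\langle\eta_1^\dagger\Omega|\phi_t\rangle$. The eigenvalue equation gives

$$(\mu+\mathcal L)\,\zeta=-\lambda\langle\Omega|\eta_1\beta_1|\phi_\varnothing\rangle\,e_0,\qquad\mu=\varepsilon_1+2\lambda+E_{\rm w}-E_0\in\Big[\frac1L,\frac2L\Big],$$

where $e_0$ is the unit vector at $t=0$.

By (7), the component of $\phi_\varnothing$ along $\Omega$ has modulus at least $3/4$, and the remainder has norm at most $2\lambda$. Equations (6) and (8) then give

$$|\langle\Omega|\eta_1\beta_1|\phi_\varnothing\rangle|\ge\tfrac34L^{-3/2}-2L^{-2}\ge\tfrac12L^{-3/2}.$$

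Separating the kernel of $\mathcal L$ from the rest of its spectrum, we also have

$$\big[(\mu+\mathcal L)^{-1}\big]_{T,0}\ge\frac1{(T+1)\mu}-\frac{(T+1)^2}2\ge\frac{L}{4(T+1)} .$$

Therefore

$$p_T:=\|\phi_T\|^2\ge|\zeta_T|^2\ge\frac{L^{-5}}{64(T+1)^2}\ge L^{-6}.$$

Let $O=c_T(1-2d_T)$, which acts on a single site. If the circuit outputs 1 with probability $P_{\rm acc}$, then

$$f(x)=p_T\,(1-2P_{\rm acc}),\qquad p_T\ge L^{-6}.\tag{9}$$

*Proof of Theorem 3.* We have already shown that $\Delta_L=\Theta(1/L)$.

*Part 1.* By (9), estimating $f$ to accuracy $L^{-6}/6$ distinguishes $P_{\rm acc}\ge2/3$ from $P_{\rm acc}\le1/3$. Conversely, the path $sx$ starts from $|\mathbf 0\rangle$ and has gap $\Omega(1/L)$. Adiabatic state preparation [25] followed by repeated measurement estimates $f(x)$ in quantum polynomial time, without any data.

*Part 2.* Fix a language in BQP. Inputs of a given length can share the same $L$ and $O$, with the input written into $x$ through bit-flip gates. By (9), $|f|\ge L^{-6}/3$ on these instances, and the sign of $f$ decides membership.

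A successful learner would yield, for every distribution on the inputs, a polynomial-size classical circuit that finds this sign with error probability at most $1/4$. We use only the existence of this hypothesis, so the form of the training data is irrelevant. By the minimax theorem, one distribution over such circuits errs with probability at most $1/4$ on every input. A majority of polynomially many of them is then correct on all inputs, as in Ref. [26]. Hence $\mathrm{BQP}\subseteq\mathrm{P/poly}$.

*Part 3.* Take a circuit of identity gates, so that $f\ge L^{-6}$. Changing the single parameter $\lambda$ to zero makes $\Phi$ the ground state and gives $f=0$. This parameter sits at distance $\Theta(\sqrt T)=\Theta(L^{1/6})$ from $O$, which contradicts (3) for large $p$. ∎

For fixed models with site-dependent parameters and a product reference state, Corollary 1 and Theorem 3 locate the onset of BQP-hardness at inverse-polynomial accuracy. If $\Delta_L\ge L^{-z}$ with $z<1$, any advantage is at most quasi-polynomial, while $\Delta_L=\Theta(1/L)$ already allows the full power of quantum computation. We leave open whether the logarithm in (A) is needed, whether the exponent in (B) can be raised to one, and whether hardness at gap $\Theta(1/L)$ persists at constant accuracy or on a torus.

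---

[1] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill, Science **377**, eabk3333 (2022).

[2] L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, and J. Preskill, Nat. Commun. **15**, 895 (2024).

[3] C. Rouzé, D. Stilck França, E. Onorati, and J. D. Watson, Nat. Commun. **15**, 7755 (2024).

[4] C. Gyurik and V. Dunjko, *Exponential separations between classical and quantum learners*, arXiv:2306.16028.

[5] R. Bandyopadhyay, R. Molteni, N. A. McMahon, and V. Dunjko, *Quantum advantage in predicting ground state properties beyond constant gaps*.

[6] S. Knabe, J. Stat. Phys. **52**, 627 (1988).

[7] D. Gosset and E. Mozgunov, J. Math. Phys. **57**, 091901 (2016).

[8] M. J. Kastoryano and A. Lucia, J. Stat. Mech. 033105 (2018).

[9] M. Lemm and A. Lucia, *On the critical finite-size gap scaling for frustration-free Hamiltonians*, arXiv:2409.09685.

[10] OpenAI, *The periodic spin-one Haldane gap*, preprint, github.com/openai/math (2026).

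[11] T. Grover, *Extensions of the Haldane gap proof: higher dimensions, near degeneracy, fermions and tensor-network states*, arXiv:2611.07400.

[12] M. B. Hastings and X.-G. Wen, Phys. Rev. B **72**, 045141 (2005).

[13] T. J. Osborne, Phys. Rev. A **75**, 032321 (2007).

[14] S. Bachmann, S. Michalakis, B. Nachtergaele, and R. Sims, Commun. Math. Phys. **309**, 835 (2012).

[15] S. Bravyi, M. B. Hastings, and S. Michalakis, J. Math. Phys. **51**, 093512 (2010).

[16] S. Michalakis and J. P. Zwolak, Commun. Math. Phys. **322**, 277 (2013).

[17] A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, *Classical and Quantum Computation* (AMS, 2002).

[18] R. Oliveira and B. M. Terhal, Quantum Inf. Comput. **8**, 900 (2008).

[19] G. Dünnweber, J. I. Cirac, G. Styliaris, and R. Trivedi, *The computational complexity of translation invariant quantum systems*, arXiv:2612.05978.

[20] B. Nachtergaele, R. Sims, and A. Young, J. Math. Phys. **60**, 061101 (2019).

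[21] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Ch. 4 (Springer, 2002).

[22] D. Gottesman and S. Irani, Theory Comput. **9**, 31 (2013).

[23] E. Lieb, T. Schultz, and D. Mattis, Ann. Phys. **16**, 407 (1961).

[24] V. Bach, J. Fröhlich, and I. M. Sigal, Adv. Math. **137**, 299 (1998).

[25] S. Jansen, M.-B. Ruskai, and R. Seiler, J. Math. Phys. **48**, 102111 (2007).

[26] R. E. Schapire, Mach. Learn. **5**, 197 (1990).
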